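# On the Temperature and Time Complexity of Quantum Boltzmann Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Boltzmann machine (QBM) is trained by adjusting a Hamiltonian until its Gibbs state reproduces the expectation values of the data to precision $\epsilon$. Polynomially many Gibbs states suffice, but the known guarantees let the couplings grow with the number of qubits $n$ and leave the running time open. We answer both questions for local models on a $D$-dimensional lattice. Every target state is matched at inverse temperature $O(\epsilon^{-(D+1)})$, independently of $n$, and this exponent is optimal. Consequently, training to fixed precision takes polynomial classical time for $D=1$ and time $2^{\tilde O(n^{1-1/D})}$ for $D\ge2$. Under the exponential time hypothesis, the latter bound is tight up to logarithms in the exponent. In particular, training the nearest-neighbor Ising model on the cubic lattice is NP-hard at constant precision. Finally, a sparse layer of hidden units reduces the training time to quasi-linear in every dimension.

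## Introduction

Energy-based models describe data through an energy function, and their cost depends strongly on the size of its parameters. This is especially true for quantum Boltzmann machines (QBMs) [1,2], where the model is the Gibbs state of a Hamiltonian with non-commuting terms. The size of the couplings acts as an inverse temperature, and it enters the exponent of the running time of general methods for preparing or simulating the state.

Coopmans and Benedetti [3] formulated QBM learning operationally: each term of the Hamiltonian should have the same expectation value in the model and in the target, up to an error $\epsilon$. They proved that stochastic gradient descent achieves this with polynomially many Gibbs states, for an arbitrary target. As they point out, this gives an efficient algorithm only when those states are tractable. Their work thus leaves open how cold the model has to be and how long training takes. They also set hidden units aside, citing added difficulties and a lack of evidence for any benefit.

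Existing theory says little about the temperature. Jaynes' principle gives an exactly matching Gibbs state for every full-rank target [4,5], with no uniform bound on its couplings. Approximate versions bound the *sum* of all couplings by $O(n/\epsilon)$ [6,7]. This is enough for translation-invariant problems. For inhomogeneous data, however, it allows a coupling of order $n$ on a single qubit. Results on Hamiltonian learning [8–12] do not fill the gap, because they assume that the target is a Gibbs state with bounded couplings.

In this work we show that geometric locality of the ansatz is enough to bound every coupling, with no assumption on the target. We then use this bound to determine the time complexity of QBM learning on lattices. It gives the upper bound by making tensor-network methods applicable. It also drives the lower bound, by limiting what any learner can output. Table 1 summarizes the results.

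| Quantity | Result |
|---|---|
| Worst-case inverse temperature | $\tilde\Theta(\epsilon^{-(D+1)})$, independent of $n$ |
| Training time, $D=1$ | $\mathrm{poly}(n)$ |
| Training time, $D\ge2$ | $2^{\tilde\Theta(n^{1-1/D})}$ |
| Training time with hidden units, any $D$ | $\tilde O(n)$ |

**Table 1.** Summary of the results. Times are classical and refer to a fixed, sufficiently small $\epsilon$. The lower bound on time assumes the exponential time hypothesis (ETH). Tildes hide logarithmic factors.

The closest hardness results are those of Montanari [13] and of Bresler, Gamarnik and Shah [14]. They show that converting moments into parameters is intractable on general graphs at inverse-polynomial precision. Our lower bound holds at constant precision, on a lattice, and with the whole data set available. One might expect this regime to be easy. Although exact ground states of the cubic lattice are NP-hard to find [15], constant-precision energy and free-energy densities are obtained by cutting the lattice into blocks, as in Baker's technique [16]. We show that no such shortcut exists for a fully visible QBM, and that hidden units restore it.

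## Methods

We place $n=L^D$ qubits on $\Lambda=\{1,\dots,L\}^D$. Distances are measured in the maximum norm unless stated otherwise. A *local ansatz* is a linearly independent set of Hermitian operators $H_1,\dots,H_m$ with $\|H_i\|\le1$, where $H_i$ has a non-empty support $X_i$ of diameter at most $r$. We treat $D$ and the integer $r\ge1$ as constants. Each qubit then belongs to $O(1)$ supports, and $m=O(n)$. The terms need not commute. The model is
$$\rho_\theta=\frac{e^{\mathcal H_\theta}}{Z_\theta},\qquad \mathcal H_\theta=\sum_{i=1}^m\theta_iH_i,\qquad Z_\theta=\mathrm{Tr}\,e^{\mathcal H_\theta},$$
and $\langle\cdot\rangle_\theta$ denotes its expectation values. We define its *inverse temperature* as the largest total coupling on one qubit,
$$\beta(\theta)=\max_{x\in\Lambda}\sum_{i:\,x\in X_i}|\theta_i| .$$

The target $\eta$ is any $n$-qubit state. It may be pure, have long-range entanglement, or encode a classical data set. We use the problem of Ref. [3], with the statistical error of the data made explicit.

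**Definition 1 (QBM learning).** *Given a local ansatz, a precision $\epsilon\in(0,1]$, and estimates $\mu_i$ with $|\mu_i-\langle H_i\rangle_\eta|\le\epsilon/4$, find $\theta$ such that*
$$|\langle H_i\rangle_\theta-\langle H_i\rangle_\eta|\le\epsilon\qquad\text{for all } i. \tag{1}$$

It matters that Eq. (1) holds for all $i$. If only the average error had to be small, one could fit disjoint blocks and ignore the terms between them.

We train with the convex loss
$$\Phi(\theta)=\log Z_\theta-\theta\cdot\mu+\frac\epsilon2\|\theta\|_1 . \tag{2}$$
For exact data this equals the relative entropy $S(\eta\|\rho_\theta)$ plus an $\ell_1$ penalty, up to a constant. The penalty is the standard dual form of entropy maximization with relaxed constraints [17].

## Results

### Temperature

Our main result is that QBM learning on a lattice never requires a temperature that vanishes with the system size. For $a\in(0,1]$ let
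$$\beta_*(a)=2\,D!\,(9r)^D\,a^{-(D+1)} .$$

**Theorem 1 (Constant temperature).** *Fix a local ansatz and any target $\eta$.*

*(a) The loss $\Phi$ has a minimizer. Every minimizer $\theta$ solves the QBM learning problem and satisfies*
$$\beta(\theta)\le\beta_*(\epsilon/4)=O(\epsilon^{-(D+1)}).$$

*(b) Suppose that the $H_i$ are Pauli strings of weight at most $k$, and that $\eta$ results from depolarizing each qubit of an arbitrary state with probability $p>0$. Then also $\beta(\theta)=O(p^{-k(D+1)})$, uniformly in $\epsilon$. This includes $\epsilon=0$, where $\rho_\theta$ is the exact maximum-entropy state.*

The proof is in Supplementary Note 1. We cut a ball out of $\rho_\theta$ and insert the corresponding marginal of $\eta$. At a minimizer, each term inside the ball gains at least $\epsilon|\theta_i|/4$. The entropy falls by at most the volume of the ball. Since a Gibbs state cannot be improved, large couplings inside must be balanced by large couplings on the boundary. Their sum would then grow exponentially with the radius without ever stopping, which is impossible in a finite system.

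The bound is much larger than the average coupling, which is $O(1/\epsilon)$. This is unavoidable, whichever loss or algorithm is used.

**Theorem 2 (Optimality of the exponent).** *For every $D\ge1$ and all sufficiently small $\epsilon$, there are a classical target and a local ansatz of $\sigma^z$ and $\sigma^z\sigma^z$ terms, with $r=O(1)$, such that every solution of Eq. (1) has*
$$\beta(\theta)=\Omega\big(\epsilon^{-(D+1)}/\log(1/\epsilon)\big).$$

We prove this in Supplementary Note 2.

### Time complexity

Theorem 1 lets us restrict training to a box whose side does not depend on $n$.

**Theorem 3 (QBM training).** *For every local ansatz and every target, the following hold.*

*(a) Projected gradient descent solves QBM learning with high probability from $\mathrm{poly}(n,1/\epsilon)$ Gibbs states, all at inverse temperature $O(\epsilon^{-(D+1)})$.*

*(b) For fixed $\epsilon$, a deterministic classical algorithm solves QBM learning in time $\mathrm{poly}(n)$ if $D=1$, and in time $2^{O(n^{1-1/D}\log^2n)}$ if $D\ge2$.*

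*In the setting of Theorem 1(b) with fixed $p$, the times in (b) hold even for $\epsilon=1/\mathrm{poly}(n)$.*

The proof is in Supplementary Note 3. The next theorem shows that part (b) is essentially optimal.

**Theorem 4 (Hardness at constant precision).** *For every $D\ge3$ there are constants $\epsilon_0,C>0$ such that QBM learning with precision $\epsilon_0$ is NP-hard for the nearest-neighbor ansatz*
$$\mathcal H_\theta=\sum_{\langle x,y\rangle}\theta_{xy}\,\sigma^z_x\sigma^z_y \tag{3}$$
*on $\Lambda$. Under ETH it cannot be solved in time $2^{n^{1-1/D}/\log^Cn}$. This holds when the learner is given the entire data set, which consists of a constant number of bit strings. For $D=2$ the same holds for finite-range $\sigma^z\sigma^z$ ansätze specified in the input.*

The difficulty is that the learner chooses the Hamiltonian, and constant precision leaves it a constant amount of freedom on every bond. In Supplementary Note 4 we design data that force every solution to contain rigid ferromagnetic wires, one for each vertex of a given graph. The wires touch through weak antiferromagnetic contacts, one group for each edge. To match the data at a contact, the learner must compensate for the correlation between the two wires there. The learned couplings therefore reveal these correlations, and their sum approximates the maximum cut.

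### Hidden units

A QBM with hidden units is a Gibbs state on a larger system. We ask that its marginal on $\Lambda$ satisfy Eq. (1) for the same operators $H_i$, given the same input $\mu$.

**Theorem 5 (Training with hidden units).** *For every local ansatz and $\epsilon\le1/2$ there is a QBM with hidden units, with terms of range $O(1/\epsilon)$ and weight $O(\log(1/\epsilon))$, that has the following properties. For every target, parameters satisfying Eq. (1) can be found in classical time*
$$2^{O(\epsilon^{-D})}\,n\,\mathrm{polylog}\,n .$$
*The trained state can be prepared to inverse-polynomial error by a local circuit whose depth is independent of $n$. For $L\ge1/\epsilon$, there are $O(\epsilon^D\log(1/\epsilon))$ hidden qubits per visible qubit.*

The hidden units select a random partition of the lattice into cells, and each cell is trained separately (Supplementary Note 5). Averaging over cuts is a known way to approximate local properties [16,18,19]. Here we realize the average as the Gibbs state of a local Hamiltonian.

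Together, Theorems 4 and 5 show that hidden units can make training much easier. On the cubic lattice, with the same data and success criterion, the model in Eq. (3) needs time $2^{\tilde\Omega(n^{2/3})}$ under ETH. The model with hidden units needs time $\tilde O(n)$.

## Conclusions

We have shown that every state of a lattice agrees, on each local observable and to precision $\epsilon$, with a Gibbs state at a temperature of order $\epsilon^{D+1}$. For QBMs, bounded couplings are therefore a consequence of locality and need not be assumed. This determines the time complexity of fully visible learning at fixed precision, up to logarithms in the exponent and conditionally on ETH.

The results have several limits. A constant temperature may lie below a phase transition, so Theorem 1 does not imply rapid mixing. The constant $\epsilon_0$ in Theorem 4 is very small. The model of Theorem 5 has a longer range than the original ansatz, and its training cost grows quickly with $1/\epsilon$.

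Two questions remain open. Our wires are protected by spin-flip symmetry, and we do not know whether constant-precision hardness persists when every qubit also has a trainable field. Also, the proof of Theorem 1 extends to graphs of subexponential growth, but not to expanders. It would be interesting to know whether a constant temperature suffices for every Pauli ansatz of bounded degree.

---

# Supplementary Information

## Supplementary Note 1: Bounds on the couplings

### Local replacement

The following lemma applies to any parameter vector. Comparing a Gibbs state with a local modification of itself is the idea behind local thermodynamic stability [20] and the thermal area law [21]. Replacing the whole state gives the familiar global bound on maximum-entropy parameters [22]. The iteration over radii resembles the hole-filling argument of elliptic regularity.

**Lemma 1.** *Let $a\in(0,1]$ and $\theta\in\mathbb R^m$. Suppose that some state $\tau$ satisfies*
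$$\theta_i\big(\langle H_i\rangle_\tau-\langle H_i\rangle_\theta\big)\ge a|\theta_i|\qquad\text{for all } i. \tag{4}$$
*Then $\beta(\theta)\le\beta_*(a)$.*

*Proof.* Write $\rho=\rho_\theta$. For $A\subseteq\Lambda$ let $\omega=\tau_A\otimes\rho_{A^c}$. The inequality $S(\omega\|\rho)\ge0$ and subadditivity of the entropy give
$$\mathrm{Tr}[(\omega-\rho)\mathcal H_\theta]\le S(\rho)-S(\omega)\le S(\rho_A)-S(\tau_A)\le|A|\log2 .$$
A term supported in $A$ contributes at least $a|\theta_i|$ to the left side. A term supported in $A^c$ contributes zero. Any other term contributes at least $-2|\theta_i|$.

Fix a site $x$. Let $A_j$ be the set of sites within distance $jr$ of $x$, and let $W_j=\sum_{X_i\subseteq A_j}|\theta_i|$. A support that meets $A_j$ lies in $A_{j+1}$, so
$$aW_j\le|A_j|\log2+2(W_{j+1}-W_j).$$
With $q=2/(2+a)$, this reads $W_j\le q\,(W_{j+1}+\tfrac12|A_j|\log2)$. Since $W_j\le\|\theta\|_1$, we have $q^jW_{j+1}\to0$. Iterating and using $|A_j|\le(3rj)^D$, we find
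$$W_1\le\frac{\log2}{2}\sum_{j\ge1}q^j|A_j|\le\frac{\log2}{2}\,\frac{(3r)^D\,D!}{(1-q)^{D+1}}\le\beta_*(a).$$
The last step uses $1-q\ge a/3$. Every term acting on $x$ is counted in $W_1$. ∎

### Proof of Theorem 1(a)

We have $\log Z_\theta-\mathrm{Tr}[\eta\mathcal H_\theta]=S(\eta\|\rho_\theta)+S(\eta)\ge0$. Hence $\Phi(\theta)\ge\frac\epsilon4\|\theta\|_1$, and a minimizer exists. Since $\partial_i\log Z_\theta=\langle H_i\rangle_\theta$, its optimality conditions are
$$|\mu_i-\langle H_i\rangle_\theta|\le\frac\epsilon2,\qquad\theta_i\big(\mu_i-\langle H_i\rangle_\theta\big)=\frac\epsilon2|\theta_i| .$$
The first gives Eq. (1). The second gives Eq. (4) with $\tau=\eta$ and $a=\epsilon/4$. ∎

### Proof of Theorem 1(b)

Write $\eta=\mathcal N^{\otimes n}(\eta')$, where $\mathcal N$ replaces a qubit by $I/2$ with probability $p$. This state has full rank, so a minimizer also exists for $\epsilon=0$ [5]. For all $\epsilon\ge0$, the optimality conditions give $\theta_i(\langle H_i\rangle_\eta-\langle H_i\rangle_\theta)\ge0$. By Lemma 1, it suffices to find a state $\tau$ with
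$$\mathrm{sgn}(\theta_i)\big(\langle H_i\rangle_\tau-\langle H_i\rangle_\eta\big)\ge c\,p^k\qquad\text{for all } i,$$
where $c>0$ depends only on $D$ and $r$, and $\mathrm{sgn}(0)=1$.

Set $b_i=p^k2^{-(k+1)(k-|X_i|)}$ and define a map on the qubits of $X_i$ by
$$\mathcal M_i(\omega)=\mathcal N^{\otimes X_i}(\omega)+\mathrm{sgn}(\theta_i)\,b_i\,2^{-|X_i|}H_i\,\mathrm{Tr}\,\omega .$$
This is a channel. Indeed, $\mathcal N^{\otimes X_i}$ replaces all of $X_i$ with probability $p^{|X_i|}\ge b_i$, and $\mathcal M_i$ only changes the state prepared in that event.

Split the terms into $\chi=O(1)$ classes, such that supports in one class are more than $r$ apart. To define $\tau$, choose a class uniformly at random. Then act on $\eta'$ with $\mathcal M_i$ for each $i$ in the class, and with $\mathcal N$ on all other qubits.

A term $H_j$ meets at most one support $X_i$ of the chosen class. Its expectation differs from $\langle H_j\rangle_\eta$ only if its restriction to $X_i$ equals $H_i$. For $i=j$ the difference is $\mathrm{sgn}(\theta_j)b_j$. There are fewer than $2^k$ other such $i$. Each has $|X_i|<|X_j|$ and causes a difference of size at most $b_i\le2^{-(k+1)}b_j$. Therefore
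$$\mathrm{sgn}(\theta_j)\big(\langle H_j\rangle_\tau-\langle H_j\rangle_\eta\big)\ge\frac{b_j}{2\chi}\ge c\,p^k .$$
This is the required bound. ∎

## Supplementary Note 2: Data that force the couplings

### Paths of three bonds

Both lower bounds use a path of classical spins $\sigma,y,z,\sigma'$ with bond variables $g_1=\sigma y$, $g_2=yz$ and $g_3=z\sigma'$. Their product is $s=\sigma\sigma'$. The next lemma constrains the three couplings, whatever the rest of the system does.

**Lemma 2.** *Let $s\in\{\pm1\}$ have any distribution. Given $s$, let $g\in\{\pm1\}^3$ have probability proportional to $e^{\theta\cdot g}$ on the set $g_1g_2g_3=s$. The normalizing factor is proportional to $e^{Ks}$, where $\tanh K=\prod_i\tanh\theta_i$. Moreover:*

*(a) If $t>0$ is sufficiently small and $|\langle g_i\rangle+t|\le t^3$ for all $i$, then, with absolute constants,*
$$K=-t^3+O(t^4),\qquad\langle s\rangle=-\frac{\theta_1+t}{t^2}+O(t).$$

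*(b) If $0<v\le1/10$ and $|\Pr(g_i=-1)-v|\le v/10$ for all $i$, then $e^{-2\theta_i}\le4\sqrt v$ for all $i$.*

*Proof.* Let $T_i=\tanh\theta_i$. Expanding $\prod_i(1+T_ig_i)$ gives the formula for $K$, and
$$\mathbb E[g_1\mid s]=\frac{T_1+sT_2T_3}{1+sT_1T_2T_3}. \tag{5}$$

(a) Fix $s$. Under the uniform distribution, the $g_i$ are orthonormal with mean zero. If $0\le\xi\le1/\|\theta\|_1$, the distribution with couplings $\xi\theta$ is at least $e^{-2}$ times the uniform one. The variance of $\theta\cdot g$ is then at least $e^{-2}\|\theta\|_2^2\ge\|\theta\|_1^2/23$. Thus
$$\theta\cdot\mathbb E[g\mid s]=\int_0^1\mathrm{Var}_{\xi\theta}(\theta\cdot g)\,d\xi\ge\frac{\|\theta\|_1\min(\|\theta\|_1,1)}{23}.$$
The average of the left side over $s$ is at most $2t\|\theta\|_1$. Hence $\|\theta\|_1\le46t$ when $t<1/46$. Equation (5) now gives
$$-t=\theta_1+\langle s\rangle\theta_2\theta_3+O(t^3),$$
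and likewise for the other indices. It follows first that $\theta_i=-t+O(t^2)$, and then that $\theta_1=-t-t^2\langle s\rangle+O(t^3)$. Both claims follow.

(b) Let $x_i=e^{-2\theta_i}$ and $v_i=\Pr(g_i=-1)$. Let $P_S$ be the probability that exactly the bonds in $S$ are negative. For some $\lambda\ge0$,
$$P_{ij}=P_\emptyset x_ix_j,\qquad P_i=\lambda x_i,\qquad P_{123}=\lambda x_1x_2x_3 .$$
Since $P_\emptyset\ge1/2$ and $P_{ij}\le1.1v$, we have $x_ix_j\le2.2v$ for $i\ne j$. Also,
$$0.7v\le v_2+v_3-v_1=2P_\emptyset x_2x_3+\lambda\,(x_2+x_3+x_1x_2x_3-x_1).$$
Suppose that $x_1>4\sqrt v$. Then $x_2,x_3<0.55\sqrt v$. The first term on the right is below $0.61v$ and the bracket is negative, a contradiction. The other indices are symmetric. ∎

For $c\in[-1/3,1]$, let $\pi_c(y,z)=\frac14[1+c(y+z+yz)]$. If $\sigma=\sigma'=1$ and $(y,z)\sim\pi_c$, all three bonds have expectation $c$.

### Proof of Theorem 2

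Fix $t$ so small that Lemma 2(a) gives $K\le-t^3/2$, and let $\epsilon\le t^3$ be small. Set $R=\lfloor1/(4D\epsilon)\rfloor$, and choose $J$ with $1/(144\epsilon)<2^J\le1/(72\epsilon)$. The instance has three parts.

*Tree.* Place spins $\sigma_x$ on $\{0,\dots,R\}^D$. Include the bonds of a spanning tree of depth $DR$, and call its root spin $c_0$. In the target, all these spins equal $1$.

*Paths.* For each $x$, add two spins $y,z$ and the terms $\sigma_xy$, $yz$ and $z$. In the target, $(y,z)\sim\pi_{-t}$.

*Amplifier.* Along a line leaving the root, add spins $c_{j+1},a_j,b_j,d_j$ for $0\le j<J$. Let
$$Q_j=c_j-2c_{j+1}-a_j-b_j-d_j .$$
Include all bonds among the five spins of each $Q_j$. Include fields on $c_J$ and on all $a_j,b_j,d_j$. In the target, the $c_j$ are independent with mean $2^{-j}$. Given them, $(a_j,b_j,d_j)$ is uniform subject to $Q_j=0$, so these three spins have mean zero.

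There are $O(1)$ spins per position. Magnifying the lattice by a constant therefore gives a local ansatz.

Let $\theta$ satisfy Eq. (1). The non-constant terms of $Q_j^2$ are bonds whose coefficients have absolute sum $28$, so $\langle Q_j^2\rangle_\theta\le28\epsilon$. As $Q_j$ is an even integer, $|Q_j|\le Q_j^2/2$. Hence $\langle c_j\rangle_\theta\ge2\langle c_{j+1}\rangle_\theta-17\epsilon$, and
$$\langle c_0\rangle_\theta\ge1-18\cdot2^J\epsilon\ge\tfrac34 .$$
Along a tree bond the mean spin changes by at most $\epsilon$, because $|\sigma-\sigma'|=1-\sigma\sigma'$. Thus $\langle\sigma_x\rangle_\theta\ge1/2$ for all $x$.

Now sum out the path spins. By Lemma 2(a) with $\sigma'=1$, this leaves a field $K_x\le-t^3/2$ on each $\sigma_x$. The remaining distribution has non-negative relative entropy with respect to its image under the global spin flip. This means that
$$\sum_f\theta_f\langle f\rangle_\theta\ge-\sum_xK_x\langle\sigma_x\rangle_\theta\ge\frac{t^3}{4}(R+1)^D,$$
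where $f$ ranges over the $3J+1$ amplifier spins that carry a field. The left side is at most $(3J+145)\,\epsilon\,\beta(\theta)$. Since $R+1\ge1/(4D\epsilon)$ and $J=O(\log(1/\epsilon))$, the theorem follows. ∎

## Supplementary Note 3: Training algorithms

### Partition functions at bounded coupling

**Lemma 3.** *For a local ansatz with $\|\theta\|_\infty=O(1)$, one can compute $Z_\theta$ to relative error $\delta=1/\mathrm{poly}(n)$ within the times of Theorem 3(b).*

*Proof.* For $D=1$, group $r$ consecutive qubits to obtain a nearest-neighbor chain. At constant inverse temperature, Theorem 3 of Ref. [23] constructs in polynomial time a matrix product operator within trace distance $\delta Z_\theta$ of $e^{\mathcal H_\theta}$. We take its trace.

For $D\ge2$ we use a variant of the truncated Trotter expansion of Ref. [24]. Expand $\mathcal H_\theta=\sum_{j=1}^{m'}h_jP_j$ in $m'=O(n)$ local Pauli strings, with $|h_j|\le b=O(1)$. For complex $z_j$ with $|z_j|\le2$, define the polynomial
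$$F(z)=\mathrm{Tr}\Big[\Big(\prod_j\big(I+z_jh_jP_j/M\big)\Big)^M\Big].$$
Taking the logarithm of the product shows that the operator in the trace equals $\exp(\sum_jz_jh_jP_j+E)$, with $\|E\|=O((m'b)^2/M)$. Choose $M=\mathrm{poly}(n)$ so that $\|E\|\le\delta$. The inequality $\|e^A\|_1\le\mathrm{Tr}\,e^{(A+A^\dagger)/2}$ [25] gives
$$|F(z)|\le Z_\theta\,e^{\delta+b\sum_j|z_j-1|},\qquad|F(\mathbf 1)-Z_\theta|\le\delta e^\delta Z_\theta .$$
For the second bound, integrate the derivative of $\mathrm{Tr}\,e^{\mathcal H_\theta+\xi E}$ over $\xi\in[0,1]$.

Let $F_\kappa$ be the sum of the coefficients of those monomials that have degree at most $\kappa$ in every variable. Let $R_S$ be the corresponding sum for monomials of degree above $\kappa$ in every variable of a set $S$. By inclusion–exclusion, $F_\kappa=\sum_S(-1)^{|S|}R_S$, with $R_\emptyset=F(\mathbf 1)$. Apply Cauchy's estimate with $|z_j|=2$ for $j\in S$ and $z_j=1$ otherwise. This gives
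$$|R_S|\le Z_\theta\,e^\delta\,(e^{3b}2^{-\kappa})^{|S|}.$$
For $\kappa=\lceil5b+\log_2(m'/\delta)\rceil=O(\log n)$, we obtain $F_\kappa=(1+O(\delta))Z_\theta$.

Finally, $F_\kappa$ is a sum over sets $I_j\subseteq\{1,\dots,M\}$ of size at most $\kappa$, which list the steps where $P_j$ occurs. The trace of a product of Pauli strings factorizes over qubits. The factor for one qubit depends only on the sets $I_j$ of the strings acting on it. Process the qubits in lexicographic order, summing over each $I_j$ once its support has been passed. At any stage $O(L^{D-1})$ sets are retained, each with at most $(M+1)^\kappa$ values. The time is $2^{O(L^{D-1}\log^2n)}$. Rescaling $\delta$ completes the proof. ∎

### Proof of Theorem 3

Let $b$ be the bound on $\beta(\theta)$ from Theorem 1. The box $[-b,b]^m$ contains a global minimizer of $\Phi$, and every point of the box has inverse temperature $O(b)$.

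Run projected subgradient descent in the box, starting at zero, with each $\langle H_i\rangle_\theta$ estimated to error $\zeta\le1$. The estimated subgradients have Euclidean norm at most $4\sqrt m$. With step size $b/(4\sqrt T)$, the standard regret bound shows that the average $\bar\theta$ of $T$ iterates satisfies
$$\Phi(\bar\theta)-\min\Phi\le\frac{4bm}{\sqrt T}+2bm\zeta .$$
We can make this at most $\epsilon^2/128$ with $T$ and $1/\zeta$ polynomial in $n$, $b$ and $1/\epsilon$.

Duhamel's formula and Hölder's inequality give $0\le\partial_i^2\log Z_\theta\le1$. Suppose that $|\langle H_i\rangle_{\bar\theta}-\mu_i|=\epsilon/2+e$ with $e>0$. A step of length $e$ in coordinate $i$ then lowers $\Phi$ by at least $e^2/2$. Hence $e\le\epsilon/8$, and
$$|\langle H_i\rangle_{\bar\theta}-\langle H_i\rangle_\eta|\le7\epsilon/8\qquad\text{for all } i. \tag{6}$$

For part (a), estimate the expectations by measuring copies of $\rho_\theta$. For part (b), use finite differences of $\log Z_\theta$, computed by Lemma 3. The bound on the second derivative controls their error. For noisy targets, $b$ does not depend on $\epsilon$, which gives the last claim. ∎

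## Supplementary Note 4: Hardness at constant precision

### Review of known results

We use three facts.

**(F1)** There are constants $\Delta,\delta_0>0$ with the following property. For graphs $G$ with $N$ vertices, edge set $E$ and maximum degree $\Delta$, estimating the maximum cut $\mathrm{MC}(G)$ within $\delta_0|E|$ is NP-hard. Under ETH it requires time $2^{N/\mathrm{polylog}\,N}$. This combines the quasi-linear PCP theorem [26], linear-size approximation-preserving reductions [27], and sparsification [28]. Treating components separately, we may assume that $G$ is connected and $N\ge2$.

**(F2)** For $D\ge3$, a connected graph with $M$ edges can be embedded constructively as a minor of the $D$-dimensional grid of side $O(M^{1/(D-1)})$ [29].

**(F3)** A zero-field Ising model with couplings $\theta_e\ge0$ can be sampled by drawing a random set of open bonds and giving each open cluster an independent uniform sign. Given all other bonds, $e$ is open with probability between $\tanh\theta_e$ and $1-e^{-2\theta_e}$. This is the Edwards–Sokal coupling [30].

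We treat $D\ge3$ first and describe the changes for $D=2$ at the end.

### Layout

Let $G'$ be $G$ with every edge repeated $B$ times, for a constant $B$. A *link* is a straight path of three lattice bonds. We construct vertex-disjoint *wires*, one for each vertex of $G'$, made of *strong links*. For each edge of $G'$, one *weak link* joins the two corresponding wires. The endpoints of weak links are called *ports*. Sites that lie on no link are *fillers*, and bonds incident to a filler are *filler bonds*.

**Lemma 4.** *Such a layout can be constructed in polynomial time, with side $L=O(N^{1/(D-1)}\log N)$ and the following properties. The constants may depend on $B$.*

*(i) Every bond is a filler bond or belongs to a link. Links meet only at their endpoints. A filler has at most two neighbors that are not fillers.*

*(ii) If strong links fail independently with probability at most $\varphi\le1/6$, the ports of a given wire stay connected within that wire, except with probability $O(\varphi)$.*

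*(iii) For a wire site $a$, let $d(a)$ be its graph distance to the other wires. Then $\sum_a2^{-d(a)}=O(N)$.*

*Proof.* Apply (F2) to $G'$ with its edges subdivided, and merge each subdividing vertex into one endpoint. We get disjoint connected sets of grid points, one for each vertex. For each edge of $G'$, a distinct grid edge joins the corresponding sets.

Dilate the grid by $8$, filling in the segments inside each set. Consider a joining segment from $o$ to $o+8e$, where $e$ is a positive unit vector, and let $\mathbf 1=(1,\dots,1)$. Add $o+e$ and $o+2e$ to the first set. To the second set add $o+2e+\mathbf 1$, a shortest path from $o+3e+\mathbf 1$ to $o+4e$, and the segment from $o+4e$ to $o+8e$. Points of different sets are now at distance at least $2$, except for the *contact pairs* $(o+2e,\,o+2e+\mathbf 1)$.

Next replace each point $z$ by the cube $wz+\{0,\dots,w-1\}^D$. Here $w$ is a large multiple of $\log N$, so that $2^w$ exceeds the final number of sites $n$. A wire consists of the edges inside its cubes and between its face-adjacent cubes. The facing corners of a contact pair differ by $\mathbf 1$. Join them by a path of $D$ edges, add the first $D-1$ edges to the first wire, and declare the last edge weak. Finally dilate by $3$, so that every edge becomes a link.

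(i) Every site on a link has at most one coordinate that is not divisible by $3$. A filler with exactly two such coordinates has at most two neighbors of this kind, and a filler with more has none. A filler inside an unused dilated edge has at most one neighbor on a link. A filler in $3\mathbb Z^D$ has none. The other claims are immediate from the construction.

(ii) We argue before the last dilation, and call the two-dimensional faces of the cubes *squares*. Two squares are adjacent if they share a side, or if they lie side by side in face-adjacent cubes. The squares of a wire are connected under this relation. Each adjacent pair unfolds to a rectangle with $w$ rows and at most $2w$ columns.

Suppose that surviving edges cross every square in both directions and every such rectangle lengthwise. By planarity, all these crossings lie in one cluster. A missing crossing requires a dual path through at least $w$ failed edges, which has probability at most $2w\sum_{k\ge w}(3\varphi)^k$. As $2^w\ge n$, the total probability of a missing crossing is $O(\varphi)$.

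A corner of a square belongs to that cluster if it is connected to one of the two opposite sides. Otherwise a dual path of failed edges cuts it off. Such a path of length $k$ starts within distance $k$ of the corner, so this has probability at most $\sum_kk(3\varphi)^k=O(\varphi)$. A wire has $O(1)$ ports, and each is within $D-1$ wire edges of a corner. This proves (ii).

(iii) If $d(a)<w$, then $a$ and its nearest site in another wire are within $O(1)$ of the two cubes of a contact pair. These cubes lie in opposite orthants at the contact. Hence $a$ is within distance $d(a)+O(1)$ of a port. The sum is at most $n2^{-w}$ plus a constant for each port. ∎

### The data set

We choose positive rational constants in the order
$$t,\qquad B=\lceil t^{-4}\rceil,\qquad v,\qquad u,\qquad\epsilon_0=u^2 .$$
Each of $t,v,u$ is sufficiently small in terms of $D,\Delta,\delta_0$ and the preceding constants. The target has bond expectations
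$$\langle\sigma_x\sigma_y\rangle_\eta=\begin{cases}1-2v&\text{on strong links,}\\-t&\text{on weak links,}\\u&\text{on filler bonds.}\end{cases} \tag{7}$$

To realize them, let $\eta=(1-2v)\eta_0+2v\,\eta_1$. The distribution $\eta_1$ is uniform on the all-plus string and a checkerboard string, so its bond expectations vanish.

The distribution $\eta_0$ is all-plus with probability $u'=u/(1-2v)$. Otherwise it is drawn as follows. All wire spins equal $1$. The interior pairs of all weak links take one common value, drawn from $\pi_c$. Each filler takes one of two independent uniform signs, according to the parity of its site. We choose $c$ so that $u'+(1-u')c=-t/(1-2v)$.

This gives Eq. (7). The target is supported on $O(1)$ strings with fixed rational probabilities, so it is the empirical distribution of a data set of constant size.

### Proof of Theorem 4

A solution exists by Theorem 1. Let $\theta$ be *any* solution with precision $\epsilon_0$, and let $P$ be its Gibbs distribution.

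**Step 1: all couplings are bounded.** The bonds split into $2D$ matchings. Choose one at random. Draw the spins uniformly, subject to $\sigma_x\sigma_y=\mathrm{sgn}(\theta_{xy})$ on that matching. The resulting distribution $\eta_2$ has expectation $\mathrm{sgn}(\theta_{xy})/(2D)$ on every bond. Hence $\tau=(1-2v)\eta_0+2v\,\eta_2$ satisfies Eq. (4) with $a=v/(2D)$, provided that $\epsilon_0\le v/(2D)$. Lemma 1 gives
$$\beta(\theta)\le\beta_0:=\beta_*\big(v/(2D)\big).$$
Crucially, $\beta_0$ does not depend on $u$. Below, the constants in $O(u)$ and $O(u^2)$ may depend on $v$. Those in bounds involving $t$ depend only on $D$ and $\Delta$.

**Step 2: filler couplings are positive and $O(u)$.** Let $\sigma_0$ be a filler with neighbors $\sigma_j$. Let $\vartheta$ be the vector of its couplings, and set $h=\sum_j\vartheta_j\sigma_j$ and $\Gamma_{jl}=\langle\sigma_j\sigma_l\rangle_\theta$.

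The neighbors are pairwise non-adjacent. Given all other spins, they are therefore independent, each with variance at least $\cosh^{-2}\beta_0$. Thus $\Gamma\succeq(\cosh^{-2}\beta_0)\,I$. Moreover,
$$\langle\sigma_j\tanh h\rangle_\theta=\langle\sigma_j\sigma_0\rangle_\theta=u+O(u^2). \tag{8}$$
Multiply by $\vartheta_j$ and sum over $j$. Since $|h|\le\beta_0$, we have $h\tanh h\ge h^2\tanh(\beta_0)/\beta_0$. It follows that $\|\vartheta\|_2^2\le O(u)\|\vartheta\|_2$. So every filler coupling is $O(u)$, and Eq. (8) becomes
$$\Gamma\vartheta=u\mathbf 1+O(u^2).$$

If $\sigma_l$ is itself a filler, its conditional mean given all other spins is $O(u)$. Hence $\Gamma_{jl}=O(u)$ for $j\ne l$. By Lemma 4(i), up to $O(u)$ the matrix $\Gamma$ is the identity, apart from at most one $2\times2$ block. That block has a bounded inverse and an off-diagonal entry $\xi\in(-1,1)$. Therefore each $\vartheta_j$ equals $u+O(u^2)$ or $u/(1+\xi)+O(u^2)$. Both are positive for small $u$.

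**Step 3: the links.** Besides the bonds of its link, an interior spin has only filler bonds. Removing these from the conditional distribution of the two interior spins changes the three bond expectations by $O(u)$. It does not change the distribution of the endpoints. For small $u$, Lemma 2 therefore applies to every link.

Every strong bond has $e^{-2\theta_e}\le4\sqrt v$. For a weak link $f$, let $s_f$ be the product of its ports, $K_f$ its effective coupling, and $\theta_{f,1}$ the coupling of its first bond. Then
$$K_f=-t^3+O(t^4),\qquad\langle s_f\rangle_\theta=-\frac{\theta_{f,1}+t}{t^2}+O(t). \tag{9}$$

**Step 4: comparison with a ferromagnet.** Delete the interior spins of the weak links, and let $\nu$ be the Gibbs distribution of the remaining bonds. By Steps 2 and 3 it is a ferromagnet. Define
$$Y=\frac1B\sum_f\frac{1-s_f}{2}\in[0,|E|],\qquad\gamma=2t^3B\ge\frac2t .$$
Summing out the interior of a weak link contributes a constant times $\exp(K_fs_f+O(u))$. For small $u$, the marginal of $P$ on the remaining spins is thus proportional to $\nu e^V$, where
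$$V=\gamma\big(Y+O(t)|E|\big) \tag{10}$$
uniformly in the spins.

Apply (F3) to $\nu$, revealing the bonds one at a time by means of independent uniform variables. This couples the open bonds to two independent percolation processes. The open strong bonds contain a percolation with parameter $1-8\sqrt v$. The open filler bonds are contained in a percolation with parameter $\lambda=O(u)$.

Call a wire *broken* if its ports are not all equal. By Lemma 4(ii), the first percolation fails to connect the ports of a wire with probability at most $q\le C_B\sqrt v$, where $C_B$ depends on $B$ but not on $v$. These failures are independent between wires, so
$$\nu(\text{at least } tN \text{ wires are broken})\le2^Nq^{tN}. \tag{11}$$

Two wires can share a cluster only if some open path of filler bonds joins two different wires. By Lemma 4(iii), for small $u$ the expected number of such self-avoiding paths in the second percolation is at most
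$$\sum_a\sum_{k\ge d(a)}(2D\lambda)^k\le8D\lambda\sum_a2^{-d(a)}\le\frac N2 .$$
By Harris' inequality [30], there is no such path with probability at least $e^{-N}$. Taking $q\le1/2$, with probability at least $(2e)^{-N}$ the ports form exactly $N$ clusters, one for each wire. Their signs then describe a maximum cut with probability at least $2^{-N}$. Hence
$$\nu\big(Y=\mathrm{MC}(G)\big)\ge e^{-3N}. \tag{12}$$

**Step 5: reading off the maximum cut.** Non-negativity of relative entropy gives $\mathbb E_PV\ge\log\mathbb E_\nu e^V$. By Eqs. (10) and (12), and since $N\le2|E|$,
$$\mathbb E_PY\ge\mathrm{MC}(G)-O(t)|E|-3N/\gamma\ge\mathrm{MC}(G)-O(t)|E| .$$

For the converse, note that $Y$ is at most $\mathrm{MC}(G)$ plus $\Delta$ times the number of broken wires. By Eq. (10), the density of $P$ with respect to $\nu$ is at most $e^{2\gamma|E|}\le e^{\gamma\Delta N}$. We choose $v$ so small that $2e^{\gamma\Delta}q^t\le t$. Equation (11) then shows that, under $P$, the probability of $tN$ or more broken wires is at most $t$. Thus $\mathbb E_PY\le\mathrm{MC}(G)+O(t)|E|$.

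Combining both bounds with Eq. (9), every solution satisfies
$$\frac1{2B}\sum_f\Big(1+\frac{\theta_{f,1}+t}{t^2}\Big)=\mathrm{MC}(G)+O(t)|E| .$$
For small $t$ the error is below $\delta_0|E|$. The left side is computed directly from the output of the learner. Since $n^{1-1/D}=N\,\mathrm{polylog}\,N$, both claims for $D\ge3$ follow from (F1).

**Two dimensions.** We use two layers of $w\times w$ squares, with rows indexed by the vertices of $G'$ and columns by its edges. The wire of a vertex contains its row in the first layer. For each edge, assign its column in the second layer to the wire of one endpoint. Join this column to the row of that endpoint by a strong link, and to the row of the other endpoint by a weak link. Both links connect corners of the squares where the column and the row cross.

Subdivide the edges inside the rows and columns into three bonds, and let the ansatz consist of the link bonds only. There are $O(1)$ spins per position, so a constant magnification gives a local ansatz with $n=O(N^2\log^2N)$.

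There are no filler bonds, so Steps 1 and 2 and Lemma 4(iii) are not needed. For the data, set all link endpoints to $1$. Draw one common interior pair from $\pi_{1-2v}$ for the strong links and one from $\pi_{-t}$ for the weak links. Lemma 4(ii) holds with the ends of the joining strong links treated as extra ports. Steps 3 to 5 then apply with $\lambda=0$. ∎

## Supplementary Note 5: Construction of the hidden layer

### A local random partition

Let $\ell$ be the smallest power of two that is at least $32\cdot6^Dr/\epsilon$. At each point $z\in\ell\mathbb Z^D$ within distance $\ell$ of $\Lambda$, place $\log_2\ell$ hidden qubits. They encode the radius $R_z\in\{\ell,\dots,2\ell-1\}$ of a ball centered at $z$. Two visible sites belong to the same *cell* if they lie in exactly the same balls.

Every site lies in some ball, so cells have diameter less than $4\ell$. The cell of a site is determined by the $O(1)$ radii stored within distance $6\ell$ of it. In particular, there are $n\,\ell^{O(1)}$ possible cells.

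Let the radii be independent and uniform. At most $6^D$ balls can meet a given support $X_i$. Each of them splits $X_i$ for at most $r$ values of its radius. Therefore
$$\Pr(X_i\text{ is not contained in one cell})\le6^Dr/\ell\le\epsilon/32 . \tag{13}$$

### Proof of Theorem 5

For each possible cell $C$, train the fully visible QBM that consists of the terms supported in $C$. We use the algorithm of Supplementary Note 3, computing gradients by diagonalization in time $2^{O(\ell^D)}$. By Eq. (6), we obtain a state $\rho^C=e^{\mathcal H^C}/Z^C$ on $C$ that matches these terms to precision $7\epsilon/8$.

Let $\Pi_C$ be the projector onto the hidden configurations in which $C$ is a cell. It acts on $O(\log\ell)$ nearby qubits. Define
$$\mathcal H=\sum_C\Pi_C\otimes\big(\mathcal H^C-\log Z^C\big).$$
This is a QBM with terms $\Pi_C\otimes H_i$ and $\Pi_C$. They do not depend on the target, and they have the stated range and weight. The Hamiltonian is block diagonal in the radii $R$, and
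$$e^{\mathcal H}=\sum_R|R\rangle\langle R|\otimes\bigotimes_{C\text{ a cell for }R}\rho^C .$$
Every block has trace one, so in the Gibbs state the radii are independent and uniform. By Eq. (13), each visible expectation has error at most $7\epsilon/8+2\epsilon/32=15\epsilon/16$.

Computing each $\log Z^C$ to $O(\log(n/\epsilon))$ binary places changes the state by at most $\epsilon/(16\,\mathrm{poly}(n))$ in trace norm. So Eq. (1) holds, and the total time is as claimed.

To prepare the state, draw the radii and prepare $\rho^C$ on all cells in parallel. With ancillas and arbitrary two-qubit gates, this is a local circuit of depth $2^{O(\ell^D)}$. ∎
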